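\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Qp}{Q_{\mathrm{path}}}
\newcommand{\Qd}{Q_{\mathrm{dom}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Tight bounds on the number of passes for temporal difference learning:\\[0.5ex] The case of limited memory and cyclic sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many passes over a batch of transitions are needed to compute the least squares temporal difference (LSTD) solution when the LSTD matrix does not fit in memory. Let $d$ be the feature dimension, $\kappa$ the condition number of the feature covariance and $\beta$ the discount factor. For data stored as a sample path, $\Theta\big(\sqrt{\kappa/(1-\beta)}\,\log(1/\epsilon)\big)$ passes are necessary and sufficient to reach a small error $\epsilon$. For separate transitions on which the projected Bellman operator contracts by covariance domination, the answer is $\Theta\big(\sqrt{\kappa}\,(1-\beta)^{-1}\log(1/\epsilon)\big)$. The upper bounds use $\tilde O(d)$ bits. The lower bounds are unconditional: they hold for every randomized $p$-pass algorithm with $O(d^2/p^4)$ bits, whatever its update rule. Hence the optimal number of passes stays the same from nearly linear to nearly quadratic memory, and no cyclic scheme in this range can match uniform sampling. As a consequence, we obtain ergodic, realizable, on-policy problems that LSTD solves exactly from $\tilde O(d)$ transitions, while every online algorithm with $\tilde O(d)$ memory needs $\tilde\Omega(d^{5/4})$.
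\end{abstract}

\section{Introduction}
Policy evaluation with linear function approximation amounts to solving a linear system that is given through data. The data are transitions $(\phi_t,r_t,\phi'_t)$, $t=1,\dots,T$, where $\phi_t,\phi'_t\in\R^d$ are the features of a state and of its successor, and $r_t$ is a reward. For a discount factor $\beta\in[0,1)$, the LSTD solution \cite{bradtke} is
\begin{equation}\label{eq:lstd}
\hat\theta_T=\bar A_T^{-1}\bar b_T,\qquad
\bar A_T\triangleq\frac1T\sum_{t=1}^T\phi_t(\phi_t-\beta\phi_t')\tr,\qquad
\bar b_T\triangleq\frac1T\sum_{t=1}^T r_t\phi_t .
\end{equation}
LSTD reads the data once and stores $d^2$ numbers. Temporal difference (TD) learning stores $d$ numbers, but it may have to see the data many times. It is natural to ask whether one algorithm can have both advantages.

Prashanth, Korda and Munos \cite{pkm} showed that TD with transitions drawn uniformly from the batch, which they call batchTD, approximates $\hat\theta_T$ after a number of $O(d)$ updates that does not depend on $T$. Uniform sampling, however, needs random access to the whole batch. To remove this requirement, they proposed two directions: cycling through the samples, and loading one part of the batch at a time.

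In this paper we find the best that any such scheme can do. We consider all algorithms that read the batch in order $p$ times and keep $S$ bits between samples. Let $\kappa$ bound the condition number of the feature covariance, and put
\[
\Qp\triangleq\sqrt{\frac{\kappa}{1-\beta}},\qquad \Qd\triangleq\frac{\sqrt\kappa}{1-\beta}.
\]

Our contributions are as follows.
First, we prove that reaching error $\epsilon$ on a sample path requires
\[
p=\Omega\Big(\min\Big\{\Qp\log(1/\epsilon),\ (d^2/S)^{1/4}\Big\}\Big).
\]
This is our main result. It assumes nothing about the form of the algorithm, so it covers momentum, eligibility traces, variance reduction, sketching, low-rank preconditioning and replay buffers that fit in $S$ bits.
Second, we give a deterministic algorithm, cyclicTD, that attains the rate $\Qp$ with $\tilde O(d)$ memory on every sample path. It uses a logarithmic number of eligibility traces and does not need a reversible chain.
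Third, we consider separate transitions whose next-state covariance is dominated by their state covariance. Here the optimal rate is $\Qd$, again with matching bounds. The path structure is therefore worth a square root of the horizon.
Fourth, we turn the lower bound into a polynomial gap in sample complexity between LSTD and all small-memory online algorithms, on an ergodic chain whose value function is exactly linear.

The rest of the paper is organized as follows. Section \ref{sec:related} reviews the literature. Section \ref{sec:algo} describes the model and the cyclicTD algorithm. Section \ref{sec:results} states the bounds, and Section \ref{sec:compare} compares them with recent work. Section \ref{sec:proofs} contains the proofs, Section \ref{sec:online} treats online learning, and Section \ref{sec:conclusion} concludes.

\section{Literature review}\label{sec:related}
\subsection{Previous work related to LSTD}
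Lazaric, Ghavamzadeh and Munos \cite{lazaric} introduced the pathwise form of LSTD that is used in \cite{pkm} and here. Variance reduction makes batch TD methods converge linearly \cite{du,mustafin}, but these guarantees rely on uniform sampling. Sketching has been used to reduce the cost of LSTD \cite{pan}. Least squares policy evaluation (LSPE) \cite{nedic} preconditions the mean TD update by the inverse feature covariance. Our upper bound for separate transitions is a polynomial approximation of LSPE.

Lower bounds on the number of iterations for policy evaluation appear in \cite{goyal,llp}. They concern first-order methods that build their iterates from applications of the Bellman operator, and do not constrain an algorithm that reads the samples themselves.

\subsection{Previous work related to memory and communication}
Quadratic memory is needed for streaming least squares in the worst case \cite{cw,dks}. These results do not describe how the number of passes depends on the condition number. Sharan, Sidford and Valiant \cite{ssv} show that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples in Gaussian regression.

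The work closest to our lower bound is that of Arjevani and Shamir \cite{as}. They divide Nesterov's tridiagonal quadratic \cite{nesterov} between two machines and show that the number of rounds grows as the square root of the condition number. Their bound for several rounds rests on a span-type assumption on the algorithm, and their bound for unrestricted algorithms covers one round. We borrow the division into odd and even links.

Our induction over rounds follows the pointer chasing argument of Nisan and Wigderson \cite{nw}; see \cite{ack} for polynomial pass lower bounds of this kind for graph problems. Charging many nearly independent vectors to the information held about one random matrix is an idea from \cite{marsden}. The difficulty in a linear problem is that partial knowledge of one vector passes undiminished to the next, so losing a constant factor per round would give only a logarithmic bound. Lemma \ref{lem:step} avoids any such factor.

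\section{TD with cyclic sampling on batch data (cyclicTD)}\label{sec:algo}
\subsection{Background}
A \emph{$(p,S)$-algorithm} has a memory state in $\{0,1\}^S$ and reads the samples $1,\dots,T$ in order, $p$ times. After each sample, the new state is an arbitrary measurable function of the old state, the sample, the current position and a random seed. The output $\theta\in\R^d$ is a function of the final state and the seed. The seed and the position are not charged to memory, and $d,T,\beta,\kappa$ are known. Features are available only through the samples.

We write $\|\cdot\|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto a subspace $E$, and $\bar G_T\triangleq\frac1T\sum_t\phi_t\phi_t\tr$. For a function $f(\omega)=\sum_k\hat f(k)e^{\ii k\omega}$ on $[-\pi,\pi]$, define
\[
G[f]\triangleq\frac1T\sum_{t,t'=1}^T\hat f(t'-t)\,\phi_t\phi_{t'}\tr .
\]
Then $G[1]=\bar G_T$. If $\phi'_t=\phi_{t+1}$ and $\phi'_T=0$, as in pathwise LSTD, then $G[1-\beta e^{\ii\omega}]=\bar A_T$. For $\theta\in\mathbb C^d$,
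\begin{equation}\label{eq:parseval}
\theta^*G[f]\theta=\frac1{2\pi T}\int_{-\pi}^{\pi}f(\omega)\Big|\sum_t(\phi_t\tr\theta)e^{-\ii t\omega}\Big|^2d\omega .
\end{equation}
So $G[f]$ is Hermitian for real $f$, and $f\le f'$ implies $G[f]\preceq G[f']$.

\subsection{Update rule and pseudocode for the cyclicTD algorithm}
The idea is to split $\bar A_T$ by time scale into a few positive semidefinite matrices with complex coefficients, and to keep one momentum vector for each of them.

Let $J$ be the least positive integer with $4^{-J}\le1-\beta$. Put $\sigma_j=2^{-j}$, $u=\sin(\omega/2)$ and $v=\cos(\omega/2)$. Set
\[
h_1=1,\qquad h_j=\frac1{1+u^4/\sigma_j^4}\quad(2\le j\le J),\qquad h_{J+1}=0,\qquad w_j=h_j-h_{j+1}.
\]
The functions $w_1,\dots,w_J$ are nonnegative and sum to one. For $1\le j\le J$, define
\begin{align*}
\chi_{\pm j}&=\pm8/\sigma_j,& f_{\pm j}&=\tfrac{\beta}{16}(1+\chi_j^2)\,w_j\,(u\pm\sigma_jv)^2,\\
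\chi_0&=0,& f_0&=1-\beta+2\beta u^2-\tfrac\beta8\textstyle\sum_{j=1}^Jw_j(u^2+\sigma_j^2v^2).
\end{align*}
Finally, let $\mu=1/(2\Qp^2)$, $s=18\Qp$ and $\gamma=s/81$. Put $G_0=G[f_0]-\mu I$, and $G_\alpha=G[f_\alpha]$ for $0<|\alpha|\le J$.

Algorithm \ref{alg} never forms these matrices. Lemma \ref{lem:pass} shows how to apply them in one pass with eligibility traces. The iteration is of primal--dual type \cite{cp}, arranged as in \cite{cr}.

\begin{algorithm}[h]
\caption{The cyclicTD algorithm}\label{alg}
\begin{algorithmic}
\State {\bfseries Initialization:} Compute $\bar b_T$ in one pass. Set $\theta=g=0$, and $\eta_\alpha=0$ for $|\alpha|\le J$.
\For{$k$ iterations}
\State $\tilde\theta\leftarrow\big(\theta+\gamma(\bar b_T-g)\big)/(1+\gamma\mu)$.
\State $\eta_\alpha\leftarrow(s\eta_\alpha+\tilde\theta)/(s+1+\ii\chi_\alpha)$ for every $\alpha$.
\State Compute $g^+=\sum_\alpha G_\alpha\eta_\alpha$ in one pass.
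\State $\theta\leftarrow\tilde\theta-\gamma(g^+-g)$, then $g\leftarrow g^+$.
\EndFor
\State {\bfseries Output:} $\re\theta$.
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:results}
\paragraph{Map of the results:} Theorem \ref{thm:lower} is the lower bound, for both kinds of data. Theorem \ref{thm:upper} gives the upper bounds. Corollary \ref{cor} combines the two.

\subsection{Assumptions}
\begin{description}
\item[(A1)] Conditioning: $\kappa^{-1}I\preceq\bar G_T\preceq I$.
\item[(A2)] Sample path: $\phi'_t=\phi_{t+1}$ for $t<T$, and $\phi'_T=0$.
\item[(A3)] Scale: $\frac1T\sum_tr_t^2\le4$ and $\|\hat\theta_T\|\le1$.
\end{description}
For separate transitions we replace (A2) by one of its consequences:
\begin{description}
\item[(A2$'$)] Domination: $\sum_t\phi'_t{\phi'_t}\tr\preceq\sum_t\phi_t\phi_t\tr$.
\end{description}
Domination makes the empirical projected Bellman operator a $\beta$-contraction. By the Cauchy--Schwarz inequality, it gives $\theta\tr\bar A_T\theta\ge(1-\beta)\theta\tr\bar G_T\theta$. So $\bar A_T$ is positive definite, as required in \cite{pkm}. Assumption (A3) can be met by rescaling the rewards.

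\subsection{Lower bounds}
\begin{theorem}[\textit{Lower bound for all small-memory algorithms}]\label{thm:lower}
Let $\kappa\ge1$ and $\beta\in[0,1)$ satisfy $\kappa/(1-\beta)\ge8$. Let $d,p,S,T$ be positive integers with $T\ge6d/(1-\beta)$ and
\begin{equation}\label{eq:range}
p\le\frac1{120}\Big(\frac{d^2}{S}\Big)^{1/4}.
\end{equation}
For every $(p,S)$-algorithm, there is a dataset satisfying (A1), (A2) and (A3) on which
\[
\mathbb P\Big(\|\theta-\hat\theta_T\|\ge\tfrac16\exp(-24p/\Qp)\Big)\ge\tfrac34 .
\]
There is also a dataset satisfying (A1), (A2$'$) and (A3) on which the same holds with $\Qd$ in place of $\Qp$.
\end{theorem}
\begin{proof} See Sections \ref{sec:chase} and \ref{sec:instances}. \end{proof}

\subsection{Upper bounds}
\begin{theorem}[\textit{Upper bounds with nearly linear memory}]\label{thm:upper}
Assume (A1) and (A3), and let $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(1)] Under (A2), the output of cyclicTD after $k+1$ passes has error at most $19\Qp\exp\big(-k/(20\Qp)\big)$. The algorithm stores $O(dJ)$ numbers and uses $O(dJ)$ operations per sample.
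\item[(2)] Under (A2$'$), a deterministic algorithm that stores $O(d)$ numbers reaches error $\epsilon$ in $O(\Qd\log(\kappa/\epsilon))$ passes.
\end{enumerate}
In both cases, $O\big(\log\frac{dT\kappa}{(1-\beta)\epsilon}\big)$ bits per stored number suffice to reach error $\epsilon$.
\end{theorem}
\begin{proof} See Section \ref{sec:upper}. \end{proof}

\begin{corollary}[\textit{Optimal number of passes}]\label{cor}
Let $Q=\Qp$ for the class defined by (A1), (A2), (A3), and $Q=\Qd$ for the class defined by (A1), (A2$'$), (A3). Suppose that $\epsilon\le(1-\beta)/\kappa\le1/8$, that $T\ge6d/(1-\beta)$, and that
\[
C\,d\log^2(dT/\epsilon)\ \le\ S\ \le\ \frac{d^2}{(5Q\log(1/\epsilon))^4},
\]
where $C$ is a large enough absolute constant. Then the least $p$ for which some $(p,S)$-algorithm has error at most $\epsilon$ with probability at least $1/2$ on the whole class is $\Theta(Q\log(1/\epsilon))$.
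\end{corollary}
\begin{proof}
If $p<\frac{Q}{24}\log\frac1{6\epsilon}$, then \eqref{eq:range} holds and Theorem \ref{thm:lower} gives an error above $\epsilon$ with probability at least $3/4$. The upper bound follows from Theorem \ref{thm:upper}, since $\kappa$ and $1/(1-\beta)$ are at most $1/\epsilon$.
\end{proof}

\begin{remark}\textbf{(Cyclic vs.\ uniform sampling)}
The hard datasets consist of two consecutive parts. Repeating each part $N$ times in place changes neither \eqref{eq:lstd} nor the proof of Theorem \ref{thm:lower}. It also leaves the law of the batchTD iterates unchanged. As $N\to\infty$, uniform sampling therefore needs a vanishing fraction of one pass, while the lower bound for cyclic schemes stays the same.
\end{remark}

\begin{remark}\textbf{(Mini-batches)}
The proof uses the memory bound only when the algorithm moves from one part to the other. It therefore applies to an algorithm that loads a whole part, processes it in any way, and carries $S$ bits over to the next part. This limits the mini-batch scheme proposed in \cite{pkm} when the mini-batches are contiguous.
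\end{remark}

\begin{remark}\textbf{(Orthonormal features)}
Theorem \ref{thm:lower} allows $\kappa=1$. Least squares regression is then solved in one pass with $d$ numbers, because its solution is $\bar b_T$. LSTD on the same features needs order $(1-\beta)^{-1/2}$ passes.
\end{remark}

\section{Recent works: A comparison}\label{sec:compare}
\begin{itemize}
\item Li, Lan and Pananjady \cite{llp} prove a bound of $\Omega((1-\beta)^{-1}\log(1/\epsilon))$ iterations for methods whose iterates lie in the span of past temporal differences. Under (A2$'$), Theorem \ref{thm:lower} replaces the span assumption by a memory bound and adds the factor $\sqrt\kappa$, which is tight. Under (A2), Theorem \ref{thm:upper} shows that their barrier does not apply to passes over a path.
\item Goyal and Grand-Cl\'ement \cite{goyal} obtain the dependence $(1-\beta)^{-1/2}$ in the tabular case for reversible chains, and show that their method can diverge otherwise. The cyclicTD algorithm has this dependence for any path and any features.
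\item With uniform sampling, features of norm at most one and a balanced dataset, TD-SVRG \cite{mustafin} needs $O((T+1/\lambda_A)\log(1/\epsilon))$ sample accesses, where $\lambda_A$ is the least eigenvalue of the symmetric part of $\bar A_T$. For large $T$ this is the cost of $O(\log(1/\epsilon))$ passes. Theorem \ref{thm:lower} shows that no small-memory sequential method has such a guarantee.
\item Recent analyses sharpen the guarantees of TD(0) under independent \cite{kb} and Markovian \cite{lo} sampling. They are upper bounds for a particular algorithm. Theorem \ref{thm:online} below limits every algorithm of comparable memory under Markovian sampling.
\end{itemize}

\section{Proofs}\label{sec:proofs}
\subsection{Following a vector through random rotations}\label{sec:chase}
For a random unit vector $x\in\R^n$, let $\Lambda_m(x)\triangleq\max_{\dim F\le m}\E\|P_Fx\|^2$. This is the sum of the $m$ largest eigenvalues of $\E xx\tr$, and it measures how well $x$ can be predicted. Information is measured in nats.

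\begin{lemma}\label{lem:step}
Let $1\le m\le n/2$. Let $(x,E)$ be a random pair consisting of a unit vector in $\R^n$ and a subspace of dimension at most $m$. Let $O$ be a random orthogonal matrix with law $\pi$, independent of $(x,E)$. Then
\[
\E\|P_EOx\|^2\le\Lambda_m(x)+\frac8n\Big(\frac{\KL(\pi\,\|\,\mathrm{Haar})}m+\frac m2\Big).
\]
\end{lemma}
\begin{proof}
{\bf Step 1: (Split off the span of earlier copies)}
Let $(x^1,E_1),\dots,(x^m,E_m)$ be independent copies of $(x,E)$, independent of $O$. Put
\[
F_i=\mathrm{span}(x^1,\dots,x^{i-1}),\qquad y^i=x^i-P_{F_i}x^i,\qquad E_i'=P_{(OF_i)^\perp}E_i,\qquad \xi_i=\|P_{E_i'}Oy^i\|^2 .
\]
The subspace $E_i$ lies in the orthogonal sum $OF_i\oplus E'_i$, and $\dim E_i'\le m$. By Pythagoras' theorem,
\[
\|P_{E_i}Ox^i\|^2\le\|P_{F_i}x^i\|^2+\xi_i .
\]
Since $F_i$ is independent of $x^i$, the first term has mean at most $\Lambda_m(x)$. Averaging over $i$ gives
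\begin{equation}\label{eq:split}
\E\|P_EOx\|^2\le\Lambda_m(x)+\frac1m\,\E\sum_{i=1}^m\xi_i .
\end{equation}

\noindent{\bf Step 2: (An exponential moment under the Haar measure)}
Fix the copies, and suppose for this step that $O$ is Haar distributed. The restriction of $O$ to $F_i$ determines $\xi_1,\dots,\xi_{i-1}$ and $E'_i$. Given this restriction, $Oy^i$ is uniform on a sphere of radius $\|y^i\|\le1$ in $(OF_i)^\perp$, a space of dimension $N\ge n/2$.

Let $Z$ be a standard Gaussian vector in that space. Its length is independent of its direction, and $\E\|Z\|^2=N$. By Jensen's inequality,
\[
\E\exp\Big(\frac N4\,\frac{\|P_{E_i'}Z\|^2}{\|Z\|^2}\Big)\le\E\exp\Big(\frac14\|P_{E'_i}Z\|^2\Big)\le2^{m/2}.
\]
So the conditional mean of $\exp(n\xi_i/8)$ is at most $2^{m/2}$. The tower property gives
\[
\E_{\mathrm{Haar}}\exp\Big(\frac n8\sum_i\xi_i\Big)\le2^{m^2/2}.
\]

\noindent{\bf Step 3: (Change of measure)}
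For bounded $X$, the Donsker--Varadhan inequality states that $\E_\pi X\le\KL(\pi\|\mathrm{Haar})+\log\E_{\mathrm{Haar}}e^X$. For every value of the copies we therefore have $\frac n8\E_\pi\sum_i\xi_i\le\KL(\pi\|\mathrm{Haar})+m^2/2$. Substituting in \eqref{eq:split} proves the lemma.
\end{proof}

Now let $O_1,\dots,O_{4K}$ be independent Haar orthogonal $n\times n$ matrices. Let $x_0$ be the first coordinate vector of $\R^n$, and $x_j=O_jx_{j-1}$. Alice holds the matrices with odd index and Bob holds those with even index. They share a seed independent of the matrices, and they alternate in sending messages $M_1,M_2,\dots$, with Alice first. Thus $M_t$ is sent by the owner of $O_t$.

\begin{proposition}\label{prop:chase}
Let $n\ge200K\sqrt S$ and $\psi>0$. Let $c_0\ge c_1\ge\dots\ge c_{4K-1}\ge0$ be fixed numbers with
\begin{equation}\label{eq:profile}
\sum_jc_j^2=1,\qquad c_{2K}\ge\tfrac12e^{-2K\psi}c_0 ,
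\end{equation}
and put $\theta^\circ=(c_0x_0,\dots,c_{4K-1}x_{4K-1})$. If $\theta$ is a function of the seed and of at most $K-1$ messages of $S$ bits each, then
\[
\mathbb P\Big(\|\theta-\theta^\circ\|\ge\tfrac16e^{-2K\psi}\Big)\ge\tfrac34 .
\]
\end{proposition}
\begin{proof}
Fix the seed, and let all later messages be empty. Write $M$ for the whole transcript, and set
\[
\Hc_t=(M_1,\dots,M_t,O_1,\dots,O_t),\qquad a_t=\E\,\Lambda_m(x_{t+1}\mid\Hc_t),\qquad m=\lceil\sqrt S\rceil .
\]
Here $\Lambda_m(\cdot\mid\Hc_t)$ is computed under the conditional law. Note that $m\le2\sqrt S\le n/2$ and $a_0=m/n$.

\noindent{\bf Step 1: (One round)}
Fix a value of $\Hc_t$. The values of the remaining matrices that produce these messages form a product of a set for Alice and a set for Bob. Hence the two inputs are independent given $\Hc_t$.

Let $E$ be a subspace that attains $\Lambda_m(x_{t+2}\mid\Hc_{t+1})$, chosen as a measurable function of $\Hc_{t+1}$. Given $\Hc_t$, the pair $(x_{t+1},E)$ is a function of the input of the owner of $O_{t+1}$. It is therefore conditionally independent of $O_{t+2}$, which belongs to the other player. We apply Lemma \ref{lem:step} conditionally on $\Hc_t$ and take expectations:
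\[
a_{t+1}\le a_t+\frac8n\Big(\frac{I(O_{t+2};\Hc_t)}m+\frac m2\Big),
\]
where $I$ denotes mutual information.

\noindent{\bf Step 2: (All rounds)}
Since $O_{t+2}$ is independent of $O_1,\dots,O_{t+1}$,
\[
I(O_{t+2};\Hc_t)\le I(O_{t+2};M,O_1,\dots,O_{t+1})=I(O_{t+2};M\mid O_1,\dots,O_{t+1}).
\]
By the chain rule, these terms sum to at most the entropy of $M$, which is at most $KS$. For $t\le2K-1$ we obtain
\[
a_t\le\frac8n\Big(\frac{KS}m+Km\Big)\le\frac{24K\sqrt S}{n}\le\frac18 .
\]

\noindent{\bf Step 3: (The error)}
Let $K\le j<2K$, and let $L_j$ be the span of the $j$th block of $\theta$. It is determined by $\Hc_{j-1}$, so $\E\|P_{L_j}x_j\|^2\le a_{j-1}\le1/8$. With $W=\sum_{j=K}^{2K-1}c_j^2$,
\[
\|\theta-\theta^\circ\|^2\ge W-\sum_{j=K}^{2K-1}c_j^2\|P_{L_j}x_j\|^2 .
\]
By Markov's inequality, the last sum is at most $W/2$ with probability at least $3/4$. Finally, $W\ge Kc_{2K}^2$ and $1\le4Kc_0^2$, so \eqref{eq:profile} gives $W/2\ge e^{-4K\psi}/32$.
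\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:instances}
{\bf Step 1: (Reduction to Proposition \ref{prop:chase})}
Let $K=2p+1\le3p$ and $n=\lfloor d/(4K)\rfloor$. By \eqref{eq:range}, $d\ge1600K^2\sqrt S$, and so $n\ge200K\sqrt S$. Split $\theta\in\R^d$ into blocks $\theta_0,\dots,\theta_{4K-1}\in\R^n$ and $d-4Kn$ spare coordinates. By convention $\theta_{-1}=\theta_{4K}=0$ and $O_0=I$.

For each $Q\in\{\Qp,\Qd\}$ we construct a dataset in the corresponding class with the following properties. Its first part depends only on Alice's matrices, and its second part only on Bob's. Its LSTD solution is $\theta^\circ$ padded with zeros, where the $c_j$ decrease and satisfy \eqref{eq:profile} with
\begin{equation}\label{eq:psi}
\psi=\log\frac{1+\nu}{1-\nu}\quad\text{for some}\quad0<\nu\le\frac{\sqrt2}{Q}\le\frac12 .
\end{equation}
In particular, $\psi\le2\nu/(1-\nu^2)\le4/Q$.

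The players simulate a $(p,S)$-algorithm by sending its memory state at the end of each part. This takes $2p=K-1$ messages. By Proposition \ref{prop:chase}, the error is at least $\frac16e^{-2K\psi}\ge\frac16e^{-24p/Q}$ with probability at least $3/4$ over the matrices and the seed. The same bound then holds for some fixed choice of the matrices.

\medskip\noindent{\bf Step 2: (A sample path)}
For $0\le j\le4K$ and $1\le i\le n$, define $\varphi^\pm_{j,i}\in\R^d$ by $(\varphi^\pm_{j,i})\tr\theta=(\theta_j\pm O_j\theta_{j-1})_i$. Let $\ell=\lceil1/(1-\beta)\rceil$. Segment $(j,i)$ is the feature sequence
\[
\varphi^-_{j,i},\quad0,\quad\underbrace{\varphi^+_{j,i}/\sqrt{\kappa\ell},\ \dots,\ \varphi^+_{j,i}/\sqrt{\kappa\ell}}_{\ell\text{ times}},\quad0 .
\]
The first part of the path lists the segments with $j$ odd. The second part lists those with $j$ even. It begins with $j=0$, so the last next-state feature of the first part does not depend on any matrix. We then append the segment $(2e,0)$ for each spare coordinate vector $e$. The length so far is $(4K+1)n(\ell+3)+2(d-4Kn)\le6d/(1-\beta)$. We pad with zero features to length $T$, and multiply all features by $\sqrt T/2$.

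A run of $\ell$ equal features $\varphi$, followed by $0$, contributes $(\ell-\beta(\ell-1))\varphi\varphi\tr$ to $T\bar A_T$. So $\bar A_T$ is symmetric. Both $\bar G_T$ and $\bar A_T$ act as the identity on the spare coordinates. On the blocks, their quadratic forms are
\[
\frac14\sum_{j=0}^{4K}\Big(\|\theta_j-O_j\theta_{j-1}\|^2+\zeta\,\|\theta_j+O_j\theta_{j-1}\|^2\Big),
\]
with $\zeta=1/\kappa$ for $\bar G_T$, and $\zeta=\nu^2\triangleq(1-\beta+\beta/\ell)/\kappa\le2/\Qp^2$ for $\bar A_T$. At $\zeta=1$ this form equals $\sum_j\|\theta_j\|^2$, by the parallelogram law. This proves (A1) and $\|\bar A_T\|\le1$.

The $j$th block of $4\bar A_T\theta$ is
\[
2(1+\nu^2)\theta_j-(1-\nu^2)\big(O_j\theta_{j-1}+O_{j+1}\tr\theta_{j+1}\big).
\]
Let $\psi$ be as in \eqref{eq:psi}, so that $\cosh\psi=(1+\nu^2)/(1-\nu^2)$. Take $c_j$ proportional to $\sinh((4K-j)\psi)$, with $\sum_jc_j^2=1$. At $\theta_j=c_jx_j$, all blocks with $j\ge1$ vanish, and block $0$ is a multiple of $x_0$ that does not depend on the matrices.

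Hence a single fixed reward $r$ at the first state of segment $(0,1)$, with all other rewards zero, makes $\theta^\circ$ the LSTD solution. We have $|r|/(2\sqrt T)=\|\bar b_T\|\le\|\bar A_T\|\le1$, which gives (A3). Lastly, $c_{2K}/c_0=1/(2\cosh(2K\psi))$, which gives \eqref{eq:profile}.

\medskip\noindent{\bf Step 3: (Separate transitions)}
Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $0\le j<4K$ and $1\le i\le n$, transition $(j,i)$ has features defined by
\[
\phi\tr\theta=(\theta_j-\rho\,O_j\theta_{j-1})_i,\qquad{\phi'}\tr\theta=(O_j\theta_{j-1}-\rho\,\theta_j)_i .
\]
List the transitions with $j$ odd first, and then those with $j$ even. Add one transition with $\phi=e$ and $\phi'=0$ for each spare coordinate vector $e$. Pad with zeros to length $T$, and multiply all features by $\sqrt T/(1+\rho)$.

The map $\theta\mapsto(\theta_j-\rho O_j\theta_{j-1})_j$ has singular values in $[1-\rho,1+\rho]$, which gives (A1). Assumption (A2$'$) follows by summing over $j$ the identity
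\[
\|\theta_j-\rho O_j\theta_{j-1}\|^2-\|O_j\theta_{j-1}-\rho\theta_j\|^2=(1-\rho^2)\big(\|\theta_j\|^2-\|\theta_{j-1}\|^2\big).
\]

Take $c_j$ proportional to $e^{-j\psi}$, with $\sum_jc_j^2=1$, where
\[
e^{-\psi}=\frac{\rho+\beta}{1+\beta\rho}=\frac{1-\nu}{1+\nu},\qquad\nu=\frac{1-\beta}{(1+\beta)\sqrt\kappa}\le\frac1{\Qd}.
\]
Then \eqref{eq:profile} and \eqref{eq:psi} hold. Define $r_t=(\phi_t-\beta\phi'_t)\tr\theta^\circ$, so that $\hat\theta_T=\theta^\circ$. Assumptions (A1) and (A2$'$) give $\frac1T\sum_tr_t^2\le(1+\beta)^2$, and hence (A3).

For $j\ge1$, the reward of transition $(j,i)$ is a multiple of $(1+\beta\rho)c_j-(\rho+\beta)c_{j-1}=0$. The rewards therefore do not depend on the matrices, as Step 1 requires. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\begin{lemma}\label{lem:decomp}
Under (A1) and (A2), every $G_\alpha$ is positive semidefinite, $\sum_\alpha G_\alpha\preceq81I$, and
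\[
\bar A_T=\mu I+\sum_{\alpha=-J}^{J}\frac{G_\alpha}{1+\ii\chi_\alpha}.
\]
\end{lemma}
\begin{proof}
Expanding the squares gives
\[
\frac{f_j}{1+\ii\chi_j}+\frac{f_{-j}}{1-\ii\chi_j}=w_j\Big(\frac\beta8(u^2+\sigma_j^2v^2)-2\ii\beta uv\Big).
\]
Summing over $j$ and adding $f_0$ yields $1-\beta+2\beta u^2-2\ii\beta uv=1-\beta e^{\ii\omega}$. This proves the identity.

Put $y_j=u^2/\sigma_j^2$. These numbers form a geometric progression with ratio $4$, so $\sum_jy_j/(1+y_j^2)\le8/3<3$. For $j<J$,
\[
w_j\sigma_j^2\le(1-h_{j+1})\sigma_j^2=4u^2\frac{y_{j+1}}{1+y_{j+1}^2}.
\]
Together with $\sigma_J^2\le1-\beta$ and $w_j\le h_j$, this gives
\[
\sum_jw_j\sigma_j^2\le1-\beta+12u^2,\qquad\sum_jw_jy_j\le4+3=7 .
\]
The first bound shows that $f_0\ge(1-\beta)/2$, and clearly $f_0\le2$. The second shows that $\sum_j(f_j+f_{-j})\le\frac{65}8\sum_jw_j(y_j+1)\le65$. The remaining claims follow from \eqref{eq:parseval} and (A1), since $\mu=(1-\beta)/(2\kappa)$.
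\end{proof}

\begin{lemma}\label{lem:pass}
Given the vectors $\eta_\alpha$, the sum $\sum_\alpha G_\alpha\eta_\alpha$ can be computed in one pass, with $O(dJ)$ stored numbers and $O(dJ)$ operations per sample.
\end{lemma}
\begin{proof}
For complex $\lambda$ with $|\lambda|<1$, and with the convention $0^0=1$, let
\[
q_\lambda(\omega)=\sum_k\lambda^{|k|}e^{\ii k\omega}=\frac{1-\lambda^2}{(1-\lambda)^2+4\lambda u^2}.
\]
Let $\zeta_j$ be the square root of $1+\ii/\sigma_j^2$ with positive real part, and $\lambda_j=(\zeta_j-1)/(\zeta_j+1)$. Then $|\lambda_j|<1$ and $q_{\lambda_j}/\zeta_j=1/(1+\ii u^2/\sigma_j^2)$. The real part of this function is $h_j$, for $2\le j\le J$.

Each of $u^2$, $v^2$ and $uv$ is a combination of $1$ and $e^{\pm\ii\omega}$. So every $f_\alpha$ is a combination of functions $e^{\ii l\omega}q_\lambda$, where $l\in\{-1,0,1\}$ and $\lambda\in\{0,\lambda_j,\bar\lambda_j\}$. There are $O(J)$ terms in total, with coefficients of size $O(1/(1-\beta))$.

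Let $z_0=0$ and $z_t=\lambda z_{t-1}+\phi_t$ be the eligibility trace. Separating the cases $t'>t$, $t'=t$ and $t'<t$ in the definition of $G[\cdot]$ gives
\[
G[e^{\ii l\omega}q_\lambda]\,\eta=\frac1T\sum_{t=1}^T\Big(\lambda^{1-l}(\phi_t\tr\eta)z_{t-1}+\lambda^{|l|}(\phi_t\tr\eta)\phi_t+\lambda^{1+l}(z_{t-1}\tr\eta)\phi_t\Big).
\]
This is a running sum that costs $O(d)$ per sample.
\end{proof}

\noindent{\bf Step 1: (Rate of cyclicTD)}
By Lemma \ref{lem:decomp}, the point $\theta=\tilde\theta=\hat\theta_T$, $\eta_\alpha=\hat\theta_T/(1+\ii\chi_\alpha)$ is fixed by the iteration. Let $e$, $\tilde e$ and $\Delta_\alpha$ be the deviations of $\theta$, $\tilde\theta$ and $\eta_\alpha$ from it. A superscript $+$ marks the value after an iteration. Write $\|x\|_\alpha^2=x^*G_\alpha x$ and $y=\sum_\alpha G_\alpha\Delta_\alpha$. The updates become
\[
e=(1+\gamma\mu)\tilde e+\gamma y,\qquad
\tilde e=(1+\ii\chi_\alpha)\Delta_\alpha^++s(\Delta_\alpha^+-\Delta_\alpha),\qquad
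e^+=\tilde e-\gamma(y^+-y).
\]
The first equation gives $\|\tilde e\|^2+2\gamma\re\langle\tilde e,y\rangle\le\|e\|^2/(1+\gamma\mu)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:decomp}, any vectors $x_\alpha$ satisfy
\begin{equation}\label{eq:cs}
\Big\|\sum_\alpha G_\alpha x_\alpha\Big\|^2\le81\sum_\alpha\|x_\alpha\|_\alpha^2 .
\end{equation}
Since $81\gamma=s$, the third equation then gives
\[
\|e^+\|^2\le\frac{\|e\|^2}{1+\gamma\mu}-2\gamma\re\langle\tilde e,y^+\rangle+\gamma s\sum_\alpha\|\Delta^+_\alpha-\Delta_\alpha\|_\alpha^2 .
\]
In the second equation, the term with $\ii\chi_\alpha$ disappears when we pair with $G_\alpha\Delta_\alpha^+$ and take real parts:
\[
2\re\langle\tilde e,G_\alpha\Delta_\alpha^+\rangle=(s+2)\|\Delta_\alpha^+\|_\alpha^2-s\|\Delta_\alpha\|_\alpha^2+s\|\Delta^+_\alpha-\Delta_\alpha\|_\alpha^2 .
\]
We have $\gamma\mu=2/s$. The last two displays therefore show that
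\begin{equation}\label{eq:lyap}
V^+\le\frac{V}{1+2/s},\qquad\text{where }V\triangleq\|e\|^2+\gamma(s+2)\sum_\alpha\|\Delta_\alpha\|_\alpha^2 .
\end{equation}
Initially $V\le1+81\gamma(s+2)=(s+1)^2$. After $k$ iterations, $\|e\|\le(s+1)(1+2/s)^{-k/2}\le19\Qp e^{-k/(20\Qp)}$. Together with Lemma \ref{lem:pass}, this proves part (1).

\medskip\noindent{\bf Step 2: (Rate under domination)}
Let $C_k$ be the Chebyshev polynomials of the first kind, $a=1+1/\kappa$ and $N=\lceil\sqrt{2\kappa}\rceil$. Then $3\le1+N^2/\kappa\le C_N(a)\le\cosh4$. The polynomials $R_k(x)=(C_k(a)-C_k(a-x))/x$ satisfy $R_0=0$, $R_1=1$ and
\begin{equation}\label{eq:cheb}
R_{k+1}(x)=2(a-x)R_k(x)-R_{k-1}(x)+2C_k(a).
\end{equation}
Hence $D\triangleq\frac34R_N(\bar G_T)/C_N(a)$ can be applied to a vector in at most $N$ passes, with $O(d)$ stored numbers. Since $|C_N(a-x)|\le1$ on $[1/\kappa,1]$, we have $\frac12\bar G_T^{-1}\preceq D\preceq\bar G_T^{-1}$.

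Start from $\theta=0$ and iterate $\theta\leftarrow\theta+D(\bar b_T-\bar A_T\theta)$. Let $e=\theta-\hat\theta_T$. A projection onto the feature space does not increase the norm, so
\[
(\bar A_Te)\tr\bar G_T^{-1}(\bar A_Te)\le\frac1T\sum_t\big((\phi_t-\beta\phi'_t)\tr e\big)^2\le2e\tr\bar A_Te-(1-\beta^2)\,e\tr\bar G_Te,
\]
where the second inequality uses (A2$'$). It follows that
\[
\|e^+\|_{D^{-1}}^2\le\|e\|^2_{D^{-1}}-(1-\beta^2)\,e\tr\bar G_Te\le\Big(1-\frac{1-\beta^2}2\Big)\|e\|^2_{D^{-1}} .
\]
As $\kappa^{-1}I\preceq D^{-1}\preceq2I$, it suffices to run $O((1-\beta)^{-1}\log(\kappa/\epsilon))$ iterations, each of at most $N+1$ passes. This proves part (2).

\medskip\noindent{\bf Step 3: (Rounding)}
Let $B$ be a large enough fixed polynomial in $d$, $T$, $\kappa$ and $1/(1-\beta)$. By the assumptions, all features and rewards have size at most $2\sqrt T$. After each sample, round every stored number to a multiple of $\delta$.

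Each algorithm iterates an affine map, and all powers of the linear part of this map have norm at most $B$. For part (2), this follows from the contraction in Step 2. For cyclicTD, \eqref{eq:lyap} and \eqref{eq:cs} bound $e$, $y$ and $\tilde e$ from any starting point, and $\|\Delta_\alpha^+\|\le\max\{\|\Delta_\alpha\|,\|\tilde e\|\}$.

Rounding perturbs one iteration by at most $B\delta(1+X)$, where $X$ is the largest norm of an iterate so far. Indeed, a trace or a running sum adds up $T$ rounding errors with weights of modulus at most one. An error in \eqref{eq:cheb} is multiplied by a Chebyshev polynomial of the second kind in $aI-\bar G_T$, whose norm is at most $N+1$.

Let $k$ be the number of exact iterations that gives error $\epsilon/2$, and take $\delta=\epsilon/(kB^5)$. By induction, the rounded iterates stay within $\epsilon/2$ of the exact ones, and all stored numbers are polynomially bounded. This gives the stated number of bits. \qed

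\section{Extension to online policy evaluation}\label{sec:online}
An online algorithm reads a single trajectory once and keeps $S$ bits. The next result compares all such algorithms with LSTD when there is no approximation error and no reward noise.

\begin{theorem}[\textit{Memory vs.\ samples}]\label{thm:online}
Let $\beta\in[0,1)$, $\kappa\ge8$ and $\tau\ge d\log d$, where $d$ is even and $d,p,S$ satisfy \eqref{eq:range}. There is an ergodic chain with $2d+2$ states, a fixed initial state and mixing time $\Theta(\tau)$, together with a reward function and a family of feature maps, with the following properties.
\begin{enumerate}
\item[(1)] For each feature map, the stationary feature covariance has condition number at most $\kappa$, and the value function equals $\phi(\cdot)\tr\theta^\circ$ for a unit vector $\theta^\circ$.
\item[(2)] LSTD returns $\theta^\circ$ exactly after $O(\tau)$ transitions in expectation.
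\item[(3)] For every online algorithm with $S$ bits that reads at most $p\tau/6$ transitions, some feature map in the family gives $\|\theta-\theta^\circ\|\ge\frac16\exp(-24p/\sqrt\kappa)$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the dataset from Step 3 of Section \ref{sec:instances}, built with discount factor $0$ and without padding. It has $d$ linearly independent features $\varphi_1,\dots,\varphi_d$ and fixed rewards $y_i=\varphi_i\tr\theta^\circ$. Divide the spare coordinates evenly, so that each player owns $d/2$ of the features.

The chain has one \emph{hub} for each player, with zero feature and zero reward. For each $i$ it has two \emph{leaves}, with feature and reward $\pm(\varphi_i,y_i)$, attached to the hub of the owner. From a hub, the chain moves to the other hub with probability $1/\tau$, moves to a uniformly chosen attached leaf with probability $1/2$, and otherwise stays. From a leaf it returns to the hub. It starts at Alice's hub.

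After the first step, the leaf is uniform given the side, so mixing is governed by the reversible four-state chain that records the side and whether the state is a hub. Its eigenvalues are $1$, $1-\Theta(1/\tau)$, $-1/2$ and $-1/2+O(1/\tau)$. The mixing time is therefore $\Theta(\tau)$.

All leaves have the same stationary probability, which gives the bound on the condition number. By the symmetry of the signs, the function that is $0$ at the hubs and $\pm y_i$ at the leaves solves the Bellman equation for every $\beta$. This proves (1).

Only transitions out of leaves contribute to \eqref{eq:lstd}. They add $\varphi_i\varphi_i\tr$ to $T\bar A_T$ and $\varphi_i\varphi_i\tr\theta^\circ$ to $T\bar b_T$. So LSTD is exact once every $i$ has been seen. With probability at least $1/4$, a stay on one side includes $\lceil\tau\rceil$ steps from the hub that do not change side. These steps miss some index on that side with probability at most $(d/2)e^{-\tau/d}\le1/2$. The stays are independent and have mean length at most $2\tau$, so Wald's identity gives (2).

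For (3), the sequence of states is independent of the matrices, so we may include it in the seed. The expected number of changes of side is at most $p/6$. With probability at least $11/12$ there are fewer than $2p$ of them. In that case the players simulate the algorithm with at most $2p$ messages, one at each change of side and one at the end. Proposition \ref{prop:chase} gives the stated error with probability at least $\frac{11}{12}\cdot\frac34>\frac23$. It remains to fix the matrices by averaging.
\end{proof}

\begin{remark}\textbf{(A polynomial gap)}
Take $\tau=d\log d$, the largest $p$ allowed by \eqref{eq:range}, and $\kappa=(24p)^2$. LSTD is exact after $O(d\log d)$ transitions. An algorithm with $S=d^{2-c}$ bits, for fixed $c\in(0,1]$, needs $\Omega(d^{1+c/4}\log d)$ transitions to bring its error below $1/17$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
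We determined, up to constant factors, the number of passes that a small-memory algorithm needs to compute the LSTD solution. A few eligibility traces and momentum vectors attain the optimum on a sample path, and more memory does not help until it is nearly quadratic. In the worst case, the random access used by batchTD cannot be replaced by cycling.

Two questions remain open. (i) Our lower bound stops at $S$ of order $d^2/p^4$, while $\tilde O(d^2)$ bits allow a single pass. We do not know the exact trade-off in between. (ii) Our hard instances rely on the order of the data, or on a chain that mixes slowly. The proof does not apply to independent or freshly reshuffled samples, because the inputs of the two players are then interleaved.

\end{document}
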